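# Exact Linear Formulations of Scenario-Based Operating Room Sequencing and Scheduling Need Factorial Size in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far exact formulations of the surgery sequencing and scheduling problem of Mancilla and Storer can be improved. A linear formulation may use auxiliary variables and may depend on the scenarios in any way, but it must return the optimal cost for every choice of scenario probabilities. Listing all sequences of $n$ surgeries gives a formulation with $n!$ times a polynomial number of inequalities. We construct $O(n^4)$ scenarios, with correlated integer durations of at most $8n$, for which every formulation needs at least $(2/3)^{n-2}(n-2)!-1$ inequalities. This holds for all positive waiting and idle costs common to all surgeries, and it needs no complexity assumption. A bound of the same form follows for the quadratic assignment polytope. We also give reductions from quadratic assignment and satisfiability that preserve the size of the search space up to a factor $2^{O(n)}$.

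## 1 Introduction

An operating room manager must choose the order of the day's surgeries and give each patient an appointment time before the durations are known. Long durations make later patients wait and cause overtime, while short ones leave the room idle. When the uncertainty is described by a finite set of scenarios, the best times for a given sequence are found by linear programming. The difficulty lies in choosing the sequence.

Mancilla and Storer [1] proved this problem NP-complete, tightened its mixed integer formulation, and developed a heuristic based on Benders' decomposition. With 10 surgeries and 100 scenarios, their branch and bound runs averaged about 14 hours for equal costs and 127 hours for unequal costs. At the 0.044 seconds per iteration of their heuristic, evaluating all $10!$ sequences would take about 44 hours. This raises the question of whether a better formulation could do much better than enumeration. NP-completeness does not answer it, since many NP-complete sequencing problems have subset recursions, and hence linear formulations, of size about $2^n$.

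In this paper we show that the worst-case answer is no for exact linear formulations whose constraints do not depend on the scenario probabilities. Even with equal costs, such a formulation can improve on the list of all sequences by at most a factor $1.5^n$ times a polynomial.

The proof has two parts. First, a signed sum of the costs of sixteen scenarios reveals whether two given surgeries occupy two given positions. Every quadratic function of the sequence can therefore be produced by adjusting the probabilities. Second, a covering argument shows that no small linear program can minimize all of these functions.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 proves the lower bound. Section 5 gives consequences for general algorithms. Section 6 shows that enumeration can be beaten when scenarios are few and durations are small integers. Section 7 concludes, and two lemmas are proved in the appendices.

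## 2 Literature Review

We draw on work in appointment scheduling and on lower bounds in combinatorial optimization. The sequencing model originates in [2]. In [1] it was shown NP-complete with equal costs and many scenarios, and with unequal costs and two scenarios. Alternative mixed integer formulations were compared in [3]. For a fixed sequence, [4] showed that integer durations admit integer optimal appointment times. The smallest-variance-first rule was studied in [5] and [6]. We know of no earlier lower bound on the size of arbitrary linear formulations of the sequencing problem.

Yannakakis [7] related the size of a formulation to coverings of its slack matrix by rectangles. In [8] this connection and the inequalities $(a^\top x-1)^2\ge0$ gave an exponential bound for the correlation polytope. Kaibel and Weltge [9] obtained the bound $1.5^m$ in $m$ variables by a short induction. Our Lemma 6 adapts their induction to large alphabets, where the matrix is a form of the lopsided set disjointness problem of [10].

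For the quadratic assignment polytope with $m$ facilities, the best earlier bound we know of is $2^{\Omega(m)}$; see [11]. Exponential bounds for machine scheduling polytopes appear in [12], and [13] gives exponential bounds for semidefinite and approximate formulations of other problems. Our bound is within a factor $1.5^m$ of $m!$.

Running time bounds of the form $2^{\Omega(n\log n)}$ were derived from the Exponential Time Hypothesis for permutation constraint problems in [14], and for subgraph isomorphism and quadratic assignment in [15]. A refutation of that hypothesis was recently announced ([16], see also [17]). We use neither it nor its strong form.

## 3 Problem Statement

There are $n$ jobs (surgeries) and positions $0,\dots,n-1$. A scenario is a vector of nonnegative job durations, and a *pool* is a list of $K$ scenarios. As in the equal cost case of [1], all jobs share a waiting cost $c^w>0$ and an idle cost $c^s>0$. Overtime costs $c^l\ge0$ per unit beyond a deadline $d\ge0$.

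A solution is a sequence $\pi$ together with appointment times $t_0=0$ and $t_1,\dots,t_{n-1}\ge0$. We write $s_j$ for the position of job $j$. In scenario $k$, let $A_i$ be the total duration of the jobs in positions before $i$. The idle time accumulated before position $i$ starts, and the wait in that position, are

$$I_i=\max_{0\le h\le i}(t_h-A_h),\qquad w_i=A_i+I_i-t_i. \tag{1}$$

The cost of the scenario is

$$C_k(\pi,t)=c^w\sum_{i=1}^{n-1}w_i+c^sI_{n-1}+c^l(A_n+I_{n-1}-d)^+. \tag{2}$$

For weights $p\ge0$ let $\mathrm{OPT}(p)=\min_{\pi,t}\sum_kp_kC_k(\pi,t)$. Scaling $p$ only scales the objective, so we need not normalize it. Integer weights describe a sample in which scenario $k$ appears $p_k$ times. As in [1], the problem with equally likely scenarios is called SAA-SSP.

### 3.1 Linear Formulations

**Definition 1.** *A linear formulation of a pool is a polyhedron $X$ with affine functions $\theta_1,\dots,\theta_K$ such that*

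$$\min_{y\in X}\sum_kp_k\theta_k(y)=\mathrm{OPT}(p)\qquad\text{for every probability vector }p.$$

*Its size is the number of inequalities describing $X$. Variables and equations are not counted.*

Both $X$ and $\theta$ may depend arbitrarily on the durations, the costs and the deadline. The probabilities enter only through the objective, as they do in the mixed integer program of [1]. With valid big-M constants, the closed convex hull of that program's feasible set is a linear formulation. So is every extended description of this hull.

The following is the disjunctive construction of Balas [18].

**Proposition 2.** *Let $L$ nonempty polyhedra be given, each with at most $S$ inequalities and its own functions $\theta_k$. If $\mathrm{OPT}(p)$ is the least of their $L$ minima for every $p$, there is a linear formulation of size at most $L(S+1)$. In particular, every pool has one of size at most $n!\,(2nK+n)$.*

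*Proof.* Give polyhedron $a$ its own variables, multiply its constant terms by a variable $\lambda_a\ge0$, require $\sum_a\lambda_a=1$, and add the objectives. Part $a$ contributes at least $\lambda_a\mathrm{OPT}(p)$. This includes $\lambda_a=0$, since the objective is nonnegative on recession directions. The value $\mathrm{OPT}(p)$ is attained with some $\lambda_a=1$.

For the last claim, take the scheduling program of each sequence. It has two inequalities per scenario for each of the $n-1$ waits and for the overtime, and $n-1$ inequalities $t_i\ge0$. □

## 4 Size of Linear Formulations

**Theorem 3.** *Let $m=n-2$ and $2\le q\le m$. There is a pool of $O(n^2q^2)$ scenarios, with integer durations in $[0,8n]$, such that for all $c^w,c^s>0$ and $c^l,d\ge0$ every linear formulation has size at least*

$$(2/3)^m\,(q!)^{\lfloor m/q\rfloor}-1.$$

*In particular, $O(n^4)$ scenarios force size $(2/3)^{n-2}(n-2)!-1$. For fixed $0<\delta<1$, $O(n^{2+2\delta})$ scenarios force size $(n!)^{\delta-o(1)}$.*

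The idea is to use scenarios in which a few long jobs can just keep the room busy all day. Small perturbations of their durations then detect whether each one arrives at the last possible moment. We describe the construction for a general parameter $r\le m$. Theorem 3 uses $r=2$.

Number the jobs $0,\dots,m+1$ and call jobs $1,\dots,m$ *free*. Split $\{1,\dots,m\}$ into consecutive *groups* of size $q$, the last possibly smaller. A sequence is *regular* if job $0$ is first, job $m+1$ is last, and each free job $j$ has $s_j$ in the group of $j$. There are at least $(q!)^{\lfloor m/q\rfloor}$ regular sequences.

A *pattern* $P$ consists of distinct free jobs $j_1,\dots,j_r$ and positions $\alpha_1<\dots<\alpha_r$, with $\alpha_\tau$ in the group of $j_\tau$. Put $\alpha_{r+1}=m+1$. Let $\chi_P(\pi)=1$ if $s_{j_\tau}=\alpha_\tau$ for all $\tau\le r$, and $\chi_P(\pi)=0$ otherwise.

Set $H=2^{r+1}$ and $t_i^*=iH$. The pool has three kinds of scenarios.

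- **Nominal.** Every job has duration $H$.
- **Sorting.** Job $j$ has duration $H+g(j)$, where $g(j)$ is the number of its group, starting from 1. We set $g(0)=0$ and take $g(m+1)$ to be one more than the number of groups.
- **Tests.** There is one for each pattern $P$, each $\xi\in\{-1,1\}^{r+1}$ and each $\eta\in\{0,1\}$. With $u_\tau=\xi_\tau2^{\tau-1}$, its durations are
$$z_0=H\alpha_1+u_1+\eta,\qquad z_{j_\tau}=H(\alpha_{\tau+1}-\alpha_\tau)+u_{\tau+1}-u_\tau\quad(\tau\le r).$$
All other jobs have duration zero.

All durations are integers in $[0,nH]$, and there are at most $2+2^{r+2}(mq)^r$ scenarios. The *sign* of a test is $\mathrm{sgn}(\xi,\eta)=(2\eta-1)\prod_\tau\xi_\tau$.

**Lemma 4.** *There is a constant $\gamma\ge c^w+c^s$ such that, for every pattern $P$ and regular sequence $\pi$,*

$$\sum_{\xi,\eta}\mathrm{sgn}(\xi,\eta)\,C_{P,\xi,\eta}(\pi,t^*)=\gamma\,\chi_P(\pi).$$

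*Proof.* Let $N_i(\xi)$ indicate that $I_i=0$ when $\eta=0$. Raising $\eta$ to 1 raises every $A_h$ with $h\ge1$ by one. By (1) and integrality, $I_i$ falls by $1-N_i$ and $w_i$ rises by $N_i$. The end of the day moves later by $N_{m+1}$.

When $\eta=0$ the total work is $(m+1)H+u_{r+1}$. If also $N_{m+1}=1$, this is at least $(m+1)H$, so the day ends at $E=(m+1)H+2^r$. Put $\varphi=(E+1-d)^+-(E-d)^+\ge0$. Then

$$C_{P,\xi,1}-C_{P,\xi,0}=c^w\sum_{i=1}^{m+1}N_i+(c^s+c^l\varphi)N_{m+1}-c^s.$$

The lemma follows with $\gamma=c^w+c^s+c^l\varphi$ once we show that

$$\sum_\xi\Big(\prod_\tau\xi_\tau\Big)N_i(\xi)=\begin{cases}\chi_P(\pi)&i=m+1,\\0&i\le m.\end{cases}\tag{3}$$

Let $T_h=\{\tau:s_{j_\tau}<h\}$. For $\eta=0$ and $h\ge1$ we have $A_h=H\mu(T_h)+e(T_h)$, where

$$\mu(T)=\alpha_1+\sum_{\tau\in T}(\alpha_{\tau+1}-\alpha_\tau),\qquad e(T)=u_1+\sum_{\tau\in T}(u_{\tau+1}-u_\tau).$$

Each $u_\tau$ has coefficient $0$, $1$ or $-1$ in $e(T)$. The highest index present is $1+\max T$, with coefficient 1, where $\max\emptyset=0$. Hence $0<|e(T)|<H$, and the sign of $e(T)$ is $\xi_{1+\max T}$.

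Now $N_i$ is the product over $1\le h\le i$ of the indicators of $A_h\ge hH$. The factor for $h$ is

- $1$ if $\mu(T_h)>h$;
- $0$ if $\mu(T_h)<h$;
- the indicator of $\xi_{1+\max T_h}=1$ if $\mu(T_h)=h$, in which case we call $h$ *tight*.

So the sum in (3) is 1 if no factor is of the second kind and each of $\xi_1,\dots,\xi_{r+1}$ occurs in a tight factor. Otherwise it is 0.

Suppose the sum is 1. There are tight indices $h_0,\dots,h_r\le i$ with $\max T_{h_\tau}=\tau$. These sets are distinct and nested, so $T_{h_\tau}=\{1,\dots,\tau\}$ and $h_\tau=\alpha_{\tau+1}$. In particular $i=m+1$, and $\alpha_\tau\le s_{j_\tau}<\alpha_{\tau+1}$ for each $\tau$. If $s_{j_\tau}>\alpha_\tau$, then $T_{\alpha_\tau+1}=\{1,\dots,\tau-1\}$, and the factor for $h=\alpha_\tau+1$ is zero. Therefore $\chi_P(\pi)=1$.

Conversely, let $\chi_P(\pi)=1$ and $i=m+1$, and put $\alpha_0=0$. For $\alpha_\tau<h\le\alpha_{\tau+1}$ we have $T_h=\{1,\dots,\tau\}$ and $\mu(T_h)=\alpha_{\tau+1}\ge h$. Equality holds at $h=\alpha_{\tau+1}$, so the sum is 1. □

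Call a function $F$ on regular sequences *$r$-local of weight $U$* if it is a sum of integer-valued terms, each depending on the positions of at most $r$ free jobs, whose maximum absolute values add up to at most the integer $U\ge1$.

**Lemma 5.** *For every such $F$ there are positive integer weights $p$ and a constant $B$ with*

$$\sum_kp_kC_k(\pi,t^*)=B+\gamma F(\pi)\quad\text{for all regular }\pi,\qquad \mathrm{OPT}(p)=B+\gamma\min F.$$

*For fixed costs, $\sum_kp_k\le Un^{O(r)}$.*

The tests produce $F$, and large weights on the other two scenarios enforce regularity and the times $t^*$. Appendix A gives the details.

For the last lemma, let $V$ be a finite set. For $x\in V^m$ and a tuple $Y=(Y_1,\dots,Y_m)$ of subsets of $V$, let

$$D(x,Y)=|\{j:x_j\notin Y_j\}|.$$

A *rectangle* is a product of a set of vectors $x$ and a set of tuples $Y$. It is *admissible* if it contains no pair with $D=1$.

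**Lemma 6.** *Let $\mathcal S\subseteq V^m$. At least $(2/3)^m|\mathcal S|$ admissible rectangles are needed to cover all pairs $(x,Y)$ with $x\in\mathcal S$ and $D(x,Y)=0$.*

The proof is in Appendix B.

*Proof of Theorem 3.* Take $r=2$, so that $H=8$. Let $(X,\theta)$ be a formulation with inequalities $\sigma_a(y)\ge0$ for $a=1,\dots,S$.

We first represent each regular sequence $\pi$ by a point of $X$. Let $v=(C_k(\pi,t^*))_k$. If $v$ lay outside the polyhedron $\theta(X)+\mathbb R_+^K$, a separating hyperplane would give a nonzero $p\ge0$ with

$$p\cdot v<\min_{y\in X}p\cdot\theta(y)=\mathrm{OPT}(p).$$

This is impossible, so some $y_\pi\in X$ has $\theta(y_\pi)\le v$. Lemma 5 with $F=0$ gives strictly positive weights for which $(\pi,t^*)$ is optimal. For these weights $p\cdot\theta(y_\pi)\ge p\cdot v$, and hence $\theta(y_\pi)=v$.

Now let $V=\{1,\dots,m\}$, and identify a regular sequence with $(s_1,\dots,s_m)\in V^m$. For each $Y$ define

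$$F_Y(\pi)=(D(\pi,Y)-1)^2.$$

Expanding the square shows that $F_Y$ is 2-local. Let $p^Y$ be its weights from Lemma 5. By linear programming duality there are $\lambda_a^Y\ge0$ with

$$p^Y\cdot\theta(y)-\mathrm{OPT}(p^Y)=\sum_a\lambda^Y_a\sigma_a(y)\qquad\text{for all }y\in X.$$

Evaluating at $y_\pi$ gives

$$\gamma F_Y(\pi)=\gamma\min F_Y+\sum_{a=1}^S\lambda_a^Y\sigma_a(y_\pi).\tag{4}$$

All $S+1$ terms on the right are nonnegative, and each is positive exactly on a rectangle. None of these rectangles contains a pair with $D=1$, where the left side is zero. Together they cover every pair with $D=0$, where it is positive. By Lemma 6, $S+1$ is at least $(2/3)^m$ times the number of regular sequences.

The two special cases are $q=m$ and $q=\lceil m^\delta\rceil$. □

For 20 surgeries and $q=18$, the pool has about 750,000 scenarios and the bound exceeds $4\times10^{12}$ inequalities. The theorem also limits mixed integer models and dynamic programs.

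**Corollary 7.** *Take the pool with $q=m$, and let $S_0=(2/3)^mm!-1$. Consider exact models whose constraints do not depend on $p$ and whose objective is linear in $p$.*

*(a) A mixed binary linear program with $\beta$ binary variables and $S$ inequalities satisfies $2^\beta(S+1)\ge S_0$. If $S=2^{O(n)}$, then $\beta\ge\log_2n!-O(n)$.*

*(b) A shortest path recursion on an acyclic network has at least $S_0$ arcs, whatever its state space.*

*Proof.* For (a), fix the binary variables in every feasible way and apply Proposition 2. For (b), the unit flows form a linear formulation with one inequality per arc. □

**Corollary 8.** *Every extended formulation of the quadratic assignment polytope, the convex hull of $xx^\top$ over vectorized $m\times m$ permutation matrices $x$, has at least $(2/3)^mm!-1$ inequalities. At most $m!$ are needed.*

*Proof.* Each $F_Y$ is an affine function of $xx^\top$. Duality gives (4) with $\gamma=1$, where $y_\pi$ is any point projecting to the vertex of $\pi$. Lemma 6 then applies. For the upper bound, use one nonnegative variable per vertex. □

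## 5 Problem Complexity

Theorem 3 concerns linear programs. For arbitrary algorithms the same construction gives two reductions.

**Theorem 9.** *Fix rational costs $c^w,c^s>0$ and $c^l\ge0$. Suppose SAA-SSP can be solved in time $\Phi(n)$ times a polynomial in the input length.*

*(a) Quadratic assignment with $m$ facilities and integer costs of absolute value at most $U$ can be solved in time $\Phi(m+2)(mU)^{O(1)}$.*

*(b) If $\Phi(n)=(n!)^{1-\varepsilon}$ with $0<\varepsilon<1$, then satisfiability of CNF formulas with $N$ variables and $N^{O(1)}$ clauses of unrestricted width can be decided in time $2^{(1-\varepsilon)N+o(N)}$.*

*Proof.* Use one group and $d=0$, and list scenario $k$ exactly $p_k$ times. The constant $B$ is found by evaluating one regular sequence, so the optimal cost determines $\min F$. Part (a) is Lemma 5 with $r=2$.

For (b), let $r=\lceil\sqrt N\rceil$ and apply the width reduction of Schuler [19]. While some clause has more than $r$ literals, choose $r$ of them and branch: either shorten the clause to these literals, or set all of them false. Along any path the first branch occurs at most once per clause and the second at most $N/r$ times. This gives $2^{o(N)}$ formulas of width at most $r$, one of which is satisfiable exactly when the original is.

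Let $m$ be the least integer with $mb\ge N$, where $b=\lfloor\log_2m\rfloor$. Then $m=O(N/\log N)$ and $(m+2)!\le2^{N+O(m)}$. Also $r\le m$ for large $N$.

Give each free job $b$ variables, adding unused ones if necessary. Label positions $1,\dots,m$ with $b$-bit strings in nondecreasing order, and let each job's variables take the label of its position. There are $\binom{m+2^b-1}{m}\le4^m$ labelings, and we try all of them. (A similar guessing step appears in [15].) Every truth assignment arises from some labeling and sequence.

For each labeling, the number of falsified clauses is $r$-local of weight $N^{O(1)}$. Lemma 5 gives an instance with $m+2$ jobs and input length $2^{o(N)}$. Solving all $2^{o(N)}$ instances takes the stated time. □

We do not know whether the conclusion of (b) is false. It does not follow from a subexponential algorithm for 3-SAT by the usual translation, which adds too many variables.

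## 6 Instances with Few Scenarios

For small integer durations, some lower limit on the number of scenarios is necessary.

**Proposition 10.** *Let $d$ be an integer and let all durations be integers in $[0,Z]$, with $Z\ge1$.*

*(a) There is a linear formulation of size at most $n2^n(nZ+1)^{K+2}$.*

*(b) For fixed positive rational $c^w,c^s$ and rational $c^l\ge0$, SAA-SSP can be solved in time $2^n(nKZ)^{O(\sqrt K)}$.*

*Proof.* For a fixed sequence, write the scheduling program in the appointment times and the actual start and end times. It has only difference constraints with integer data, so it has an integer optimum (compare [4]).

Suppose $t_i$ exceeds the completion time of the preceding job in every scenario. Moving $t_i,t_{i+1},\dots$ one unit earlier, but not below zero, does not increase the cost. Repeating this gives an integer optimum in which position $i$ starts by time $iZ$ in every scenario.

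(a) Use states $(J,t,w)$. Here $J$ is the set of jobs already placed, $t\in\{0,\dots,nZ\}$ is the next appointment time, and $w\in\{0,\dots,nZ\}^K$ lists its waits. An arc chooses a job $j\notin J$ and a time $t'$, and sets

$$w'_k=(w_k+z_j^k+t-t')^+.$$

It carries the resulting waiting and idle cost of each scenario. The arc for the last job carries the overtime cost instead. Every path from $(\emptyset,0,0)$ to the end is a solution, and for every $p$ an optimal solution is such a path. The unit flows give the formulation.

(b) Let $\rho=(c^s+c^l)/c^w$ and $L=\lceil\sqrt K\rceil$. In the integer optimum above, consider delaying all appointments from position $h\ge1$ onward by one unit. No wait increases, and the idle and overtime cost rises by at most $c^s+c^l$ per scenario. Each scenario with $w_h,\dots,w_{h+L-1}$ all positive saves at least $c^wL$. By optimality there are at most $\rho K/L$ such scenarios.

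In every other scenario, the wait in position $h+L-1$ is obtained by restarting the recursion from zero in position $h$. Hence every wait vector of the optimum is described by at most $L$ jobs, their slot lengths, and at most $\rho K/L$ exceptional entries. Positions before $L$ need no exceptions. There are $(nKZ)^{O(\sqrt K)}$ such descriptions. Restrict the network in (a) to these wait vectors and find a shortest path. □

Thus, for polynomially bounded integer durations, $K=o(n)$ gives formulations of size $(n!)^{o(1)}$. With fixed costs, $K=o(n^2)$ equally likely scenarios give running time $(n!)^{o(1)}$.

## 7 Conclusions

For pools of polynomial size, the worst-case size of an exact linear formulation is $n!\,2^{O(\log n)}$ from above and $n!\,(2/3)^n2^{-O(\log n)}$ from below, even with equal costs. Stronger big-M constants, valid inequalities and auxiliary variables therefore cannot give a convex hull description of size $2^{O(n)}$ for every such pool.

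The lower bound uses correlated durations and applies to formulations that are exact for all scenario probabilities. It does not cover approximate formulations, or cuts that are valid only for one probability vector. For polynomially bounded integer durations, the pool size at which factorial formulations become necessary lies between order $n$ and $n^{2+\delta}$, for any fixed $\delta>0$. Closing this gap, and deciding whether a constant factor approximation also needs factorial size, remain open.

## Appendix A: Proof of Lemma 5 from Section 4

Regard each term of $F$ as a function of exactly $r$ free jobs. A regular sequence matches exactly one pattern on those jobs. Hence $F=\sum_Pf_P\chi_P$ with integers $|f_P|\le U$. Give test $(P,\xi,\eta)$ the weight

$$U+1+\mathrm{sgn}(\xi,\eta)f_P\ge1.$$

Relabeling jobs within groups permutes the tests and can map any regular sequence to any other. So the unweighted sum of all test costs at $t^*$ is the same for all regular sequences. The same holds for the nominal cost and the sorting cost. Lemma 4 now gives the first identity, whatever weights the last two scenarios receive.

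**Regularity.** Let $M$ be the total weight of the tests. At $t^*$, every scenario costs between $0$ and $\Lambda=2n^3H(c^w+c^s+c^l)$.

At $t^*$ the nominal cost does not depend on the sequence. The sorting scenario has no idle time, and its overtime does not depend on the sequence. Its total wait is

$$\sum_j(n-1-s_j)\,g(j).$$

By the rearrangement inequality, this integer is minimized exactly by the regular sequences. Any other sequence pays at least $c^w$ more. Give the sorting scenario weight $M_1=\lceil M\Lambda/c^w\rceil$. Then at $t^*$ no irregular sequence is cheaper than a regular one.

**Appointment times.** Take any solution $(\pi,t)$ and let $\Delta=\max_i|t_i-t_i^*|$. In the nominal scenario, (1) gives $t_i-t_i^*=I_i-w_i$, so $\Delta\le I_{n-1}+\sum_iw_i$. The overtime in this scenario is smallest at $t^*$, where there is no waiting or idling. Replacing $t$ by $t^*$ therefore saves at least $\min(c^w,c^s)\Delta$ in the nominal scenario.

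In any scenario, the replacement changes each $I_i$ by at most $\Delta$ and each $w_i$ by at most $2\Delta$. It adds at most $(2nc^w+c^s+c^l)\Delta$ to the cost. Give the nominal scenario weight

$$M_0=\left\lceil (M+M_1)\,\frac{2nc^w+c^s+c^l}{\min(c^w,c^s)}\right\rceil .$$

The replacement then never increases the weighted cost. So some optimal solution is regular and uses $t^*$, which proves the second identity. For fixed costs, $M$, $M_1$ and $M_0$ are at most $Un^{O(r)}$, and all weights are explicit. □

## Appendix B: Proof of Lemma 6 from Section 4

For $T\subseteq V$ let $\nu(T)=(2/3)^{|T|}(1/3)^{|V\setminus T|}$. This is a probability distribution on the subsets of $V$. Write $\nu(Y)=\prod_j\nu(Y_j)$, and give a rectangle $R$ the mass

$$\omega(R)=\sum_{(x,Y)\in R:\ D(x,Y)=0}\nu(Y).$$

For each fixed $x$, the pairs with $D(x,Y)=0$ have total mass $(2/3)^m$. It therefore suffices to prove that $\omega(R)\le1$ for every admissible rectangle. We use induction on $m$. The case $m=0$ is immediate.

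Let $R=\mathcal X\times\mathcal Y$ be admissible. For $x'$ and $Y'$ with $m-1$ coordinates, put

$$A(x')=\{v:(x',v)\in\mathcal X\},\qquad \mathcal F(Y')=\{W:(Y',W)\in\mathcal Y\}.$$

For $T\subseteq V$ define the rectangle

$$R_T=\{x':A(x')\cap T\ne\emptyset\}\times\{Y':T\subseteq W\text{ for some }W\in\mathcal F(Y')\}.$$

Every pair in $R_T$ extends to a pair in $R$ with the same value of $D$, by choosing $v\in A(x')\cap T$ and $W\in\mathcal F(Y')$ containing $T$. Thus $R_T$ is admissible, and $\omega(R_T)\le1$ by induction.

Fix a pair with $D(x',Y')=0$ for which $A=A(x')$ and $\mathcal F=\mathcal F(Y')$ are nonempty, and let $a=|A|$. Every $W\in\mathcal F$ contains $A$, since otherwise $R$ would contain a pair with $D=1$. The extensions of $(x',Y')$ therefore contribute $a\,\nu(\mathcal F)\,\nu(Y')$ to $\omega(R)$.

Consider the sets $T=(W\setminus A)\cup A'$ with $W\in\mathcal F$ and $\emptyset\ne A'\subseteq A$. They are distinct, and each satisfies $(x',Y')\in R_T$. Their total probability is

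$$\nu(\mathcal F)\,\frac{1-3^{-a}}{(2/3)^a}=\nu(\mathcal F)\,\frac{3^a-1}{2^a}\ge a\,\nu(\mathcal F).$$

Here $3^a-1\ge a2^a$ holds with equality for $a=1,2$. It persists for larger $a$ because $(a+1)2^{a+1}\le3a2^a$ when $a\ge2$.

Multiplying by $\nu(Y')$ and summing over all such pairs $(x',Y')$ gives

$$\omega(R)\le\sum_{T\subseteq V}\nu(T)\,\omega(R_T)\le1.\qquad\square$$
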